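# How Far Can It Fall? A Sharp Floor for Best-of-$N$ Selection under Independent Reward Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed reward error can drive best-of-$N$ (BoN) selection back to the value of a random pick. We determine how fast this can happen. The true reward $R$ is bounded and nonconstant, and the error is additive, atomless and independent of $R$. No tail shape is assumed. We first bound the true gain from below in terms of the expected margin between the two highest scores, with the best possible constant at every $N\ge2$. We then minimize the gain over all errors of variance $\sigma^2$. For a fixed prior, the infimum is $(1+o(1))\kappa_Nv_\star/\sigma$ as $\sigma\sqrt N\to\infty$. The factor $\kappa_N$ is universal, with $3.55<\sqrt N\kappa_N<3.61$ for large $N$. The factor $v_\star$ depends only on the prior and lies between $\operatorname{Var}(R)/2$ and $\operatorname{Var}(R)$. It follows that for every such prior, once the correlation between score and reward is small enough, the unique maximin budget is $N=6$. Finally, a nonincreasing positive sequence $a_N$ bounds the gain from above for some single finite-variance error exactly when $\sum_N(Na_N)^{-2}<\infty$.

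## 1 Introduction

Drawing more responses and keeping the best-scored one is an easy way to spend compute. It can also undo its own benefit. Gui et al. (2026) analyze this for scores $S=R+\varepsilon$ with bounded true reward $R$ and independent error $\varepsilon$. They show that the selected reward $V_N$ returns to the prior mean $\mu$ when the error's log-density flattens at infinity. For smooth power-law tails of index $\nu$, they obtain the rate $N^{-1/\nu}$, up to a slowly varying factor.

These conclusions require knowledge of the far tail, which a finite pool does not supply. A practitioner is more likely to know a correlation, or how far apart the top scores lie. Two questions remain. **1) Depth:** how low can $V_N$ be, given only this information? **2) Budget:** which $N$ has the best guarantee?

Both are governed by near ties. Let $\varepsilon_{[1]}>\varepsilon_{[2]}$ be the two largest of the $N$ errors, and let $\Delta$ be an independent difference of two rewards. Then

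$$V_N-\mu\;\ge\;\tfrac12\,\mathbb E\big[\,|\Delta|\,\mathbf 1\{\varepsilon_{[1]}-\varepsilon_{[2]}<|\Delta|\}\big].\tag{1}$$

**To remove the gain, an error law must keep its two largest draws apart, and doing so costs variance.** We compute that cost. The errors that attain our bounds are spread widely but arranged in narrow, regularly spaced groups. For binary rewards, this arrangement halves the leading-order gain.

Our contributions, all within the bounded independent additive model, are as follows.

- We prove a lower bound on the gain in terms of the top-two margin, with an optimal constant at each budget (Theorem 3.1).
- We find the worst-case gain at a given correlation, including its constant, as $\sigma\sqrt N\to\infty$ (Theorem 3.2).
- We show that at sufficiently weak correlation the maximin budget is six. In the weak-correlation limit it guarantees more than $87.9\%$ of what an oracle-chosen budget can guarantee (Theorem 3.4).
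- We give a necessary and sufficient condition on how fast the gain of one fixed finite-variance error can vanish (Theorem 3.5).

## 2 Related Work

**Tails and reward hacking.** The closest work is Gui et al. (2026), whose model we adopt. El-Mhamdi and Hoang (2024) study threshold selection at a fixed noise-to-signal ratio for several error families. Kwa et al. (2024) show that heavy tails can erase the benefit of optimization, and Yano et al. (2026) derive BoN rates within extreme-value domains of attraction. The rate of Gui et al. suggests that $1/2$ is the critical exponent for finite variance. Our lower bounds establish this at every budget without tail regularity, and we identify the worst-case constant.

**Shape and regret of BoN curves.** Khalaf et al. (2025) and Misra et al. (2026) study the turning points of $V_N$. Huang et al. (2025) bound regret through mean squared error without assuming independence. Their error term grows like $\sigma\sqrt N$, so it gives no positive gain in the regime of Theorem 3.2. Viakhirev et al. (2026) give worst-case bounds on the winner's bias, which concerns the selected error rather than the selected reward.

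**Extremal noise.** The functional $J$ in (6) is classical. At $N=2$, minimizing it under a variance constraint is the problem solved by Hodges and Lehmann (1956). It also determines markups in random-utility models (Gabaix et al., 2016) and incentives in tournaments. Drugov and Ryvkin (2025) solve a maximin tournament problem under an entropy constraint. However, $J$ describes only the response to infinitesimal reward differences. It misses errors with structure on the scale of the rewards, and those errors change the answer here.

We borrow three techniques. Counting collisions in short intervals is familiar from small-ball inequalities such as that of Alon and Yuster (1995). Concave envelopes were used for order statistics by Moriguti (1953). Our Fourier bounds follow standard energy-minimization arguments (Likos et al., 2001; Cohn and Kumar, 2007).

## 3 Problem Setup and the Floor

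We treat the margin first, then the correlation, then the whole curve. Proofs are in Appendix A.

### 3.1 Gain, margin, and effective variance

Let $R\in[r_{\min},r_{\max}]$ have mean $\mu$ and variance $v>0$, and put $D=r_{\max}-r_{\min}$. An *error* is any atomless real random variable $\varepsilon$ independent of $R$. BoN draws $N$ independent copies of $(R,\varepsilon)$ and selects the largest score $S=R+\varepsilon$. Ties have probability zero. Write $V_N$ for the expected selected reward and $g_N=V_N-\mu$ for the *gain*. Since $g_1=0$, we take $N\ge2$ unless stated otherwise.

A subscript $[i]$ denotes the $i$th largest of $N$ draws. The expected margins, possibly infinite, are

$$M_N=\mathbb E[\varepsilon_{[1]}-\varepsilon_{[2]}],\qquad M_N^S=\mathbb E[S_{[1]}-S_{[2]}].$$

The prior enters through a two-candidate problem. With $\Delta=R-R'$ for an independent copy $R'$, define

$$k(t)=\tfrac12\mathbb E\big[|\Delta|\mathbf 1\{|\Delta|>|t|\}\big],\qquad \mathcal E(\nu)=\iint k(x-y)\,\nu(dx)\,\nu(dy).\tag{2}$$

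Here $\mathcal E(\nu)$ is the best-of-two gain under error law $\nu$. Let $\gamma(\delta)$ be its infimum over atomless probability measures on $[0,\delta)$. The *effective variance* of the prior is

$$v_\star=\sup_{\delta>0}\tfrac12\,\delta\,\gamma(\delta).\tag{3}$$

### 3.2 The gain cannot vanish unless the margin diverges

With $\mathrm B$ the Beta function, put

$$c_N=N^2(N-1)\,\mathrm B\big(N-\tfrac12,\tfrac32\big)^2.$$

This sequence increases from $c_2=\pi^2/16$ to the limit $\pi/4$.

**Theorem 3.1 (Margin inequality).**

(i) For every error and every $N\ge2$,

$$g_N\;\ge\;\frac{c_N}{2}\,\frac{v}{M_N+D}\;\ge\;\frac{c_N}{2}\,\frac{v}{M_N^S+2D}.\tag{4}$$

(ii) For each fixed prior and $N\ge2$,

$$\lim_{m\to\infty}\ m\cdot\inf\{g_N:M_N\le m\}=c_Nv_\star.\tag{5}$$

Two-point priors have $v_\star=v/2$ (Proposition 3.3), so the constant $c_N/2$ in (4) cannot be raised at any $N$. The last expression in (4) involves the error only through the scores.

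### 3.3 The floor at a given correlation

The correlation of $S$ with $R$ is $\rho=\sqrt{v/(v+\sigma^2)}$, where $\sigma^2=\operatorname{Var}(\varepsilon)$. Fixing $\rho$ therefore fixes $\sigma$. Define the *floor*

$$\Phi_N(\sigma)=\inf\{g_N:\operatorname{Var}(\varepsilon)=\sigma^2\}.$$

Let $U$ be uniform on $(0,1)$ and let $w(u)=N(N-1)u^{N-2}$. For $q\in C^1(0,1)$ with $q'>0$, set

$$J(q)=\int_0^1\frac{w(u)}{q'(u)}\,du,\qquad \kappa_N=\inf_q\ J(q)\cdot\operatorname{sd}\big(q(U)\big).\tag{6}$$

**Theorem 3.2 (Exact floor).** Fix the prior.

(i) For all $N\ge2$ and $\sigma>0$,
$$\Phi_N(\sigma)\ge\frac{\pi^2}{32}\,\frac{v}{D+\sigma\sqrt{2N}}.$$

(ii) As $\sigma\sqrt N\to\infty$, uniformly over $N\ge2$ and $\sigma>0$,

$$\Phi_N(\sigma)=(1+o(1))\,\frac{\kappa_N\,v_\star}{\sigma}.\tag{7}$$

(iii) We have $0.7\le\sqrt N\kappa_N\le4$ for all $N\ge2$, and $3.55<\sqrt N\kappa_N<3.61$ for all large $N$.

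Equation (7) covers large budgets at fixed correlation as well as weak correlation at a fixed budget. The floor is also unchanged if errors are restricted to any one of the three tail classes of Gui et al. (Appendix A.6). Knowing the tail class does not improve the guarantee at a given budget.

The heavy-tail rate of Gui et al. is proportional to $v$. The worst case involves $v_\star$, which can be strictly smaller.

**Proposition 3.3 (Effective variance).** Every prior satisfies $v/2\le v_\star\le v$. Moreover:

(a) Two-point priors have $v_\star=v/2$.

(b) Uniform priors have $\tfrac89v\le v_\star<0.95\,v$.

(c) The equality $v_\star=v$ holds if and only if $|\mathbb Ee^{i\omega R}|$ is nonincreasing in $\omega\ge0$. An example is the density $2(1-r)$ on $[0,1]$.

### 3.4 A universal budget for weak reward models

Because (7) separates the prior from the budget, the best budget at weak correlation does not depend on the prior.

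**Theorem 3.4 (Best of six).** Fix the prior.

(i) There is $\sigma_0$ such that $\Phi_6(\sigma)>\Phi_N(\sigma)$ for all $\sigma\ge\sigma_0$ and all positive integers $N\ne6$.

(ii) Let $\Phi_{\rm or}(\sigma)=\inf_{\operatorname{Var}(\varepsilon)=\sigma^2}\sup_Ng_N$. This is the guarantee of an oracle that sees the error law before choosing $N$. Then

$$\liminf_{\sigma\to\infty}\frac{\Phi_6(\sigma)}{\Phi_{\rm or}(\sigma)}\ge\kappa_6>0.879.$$

Part (ii) limits every procedure that audits a reward model and then caps the budget. At sufficiently weak correlation, even a perfect audit raises the worst-case gain by less than $14\%$. It may help much more on a particular error law.

**Table 1.** Bounds on $\kappa_N$, rounded outward. They come from (14) and (15), with the parameter $a$ shown. For $N\ge11$, (16) gives $\kappa_N<0.872$.

| $N$ | 2 | 3 | 4 | 5 | **6** | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
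| Lower | .526 | .745 | .836 | .871 | **.87958** | .875 | .863 | .849 | .832 |
| Upper | .537 | .755 | .863 | .876 | .886 | **.87957** | .869 | .860 | .860 |
| $a$ | 1/2 | 1 | 1 | 7/4 | 2 | 5/2 | 3 | 3 | 3 |

The optimum is flat: budgets five and seven come within $2\%$ of it in the limit. We do not estimate $\sigma_0$.

### 3.5 How fast one error law can return to the prior

The errors that approach the floor change with $N$. A single error law must spread its variance over all budgets.

**Theorem 3.5 (Series test).**

(i) Every error of variance $\sigma^2<\infty$ satisfies $\sqrt N\,g_N\to\infty$ and

$$\sum_{N\ge2}\frac1{(Ng_N)^2}\le\Big(\frac{32(\sigma+D)}{\pi^2v}\Big)^2.\tag{8}$$

(ii) Let $(a_N)_{N\ge2}$ be positive and nonincreasing. Some finite-variance error has $g_N\le a_N$ for all $N\ge2$ if and only if $\sum_N(Na_N)^{-2}<\infty$.

For example, $g_N=O(N^{-1/2}\log^\beta N)$ is possible with finite variance exactly when $\beta>1/2$.

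### 3.6 Prescriptions

If the independent additive model is credible and only a weak correlation is known, use a budget near six. If scores and a lower bound on $v$ are available, (4) certifies a gain without labeling the winners. The reward must be expressed in the units for which $S=R+\varepsilon$.

The certificate survives averaging over prompts $x$ with different priors and errors, provided all reward ranges are at most $D$. By Cauchy–Schwarz,

$$\mathbb E_x\,g_N(x)\ge\frac{c_N}{2}\,\frac{\big(\mathbb E_x\sqrt{v(x)}\big)^2}{\mathbb E_xM_N^S(x)+2D}.$$

A true gain below this value rules out the model. Independence cannot be dropped, since the heteroskedastic example of Gui et al. ends below $\mu$.

## 4 Conclusion

For bounded rewards with independent additive error, the return of BoN to the prior has a sharp speed limit. The worst-case gain at a given correlation factors asymptotically into a budget term and a prior term. The budget term decays like $N^{-1/2}$ and peaks at six. The prior term lies between half the variance and the full variance. Its exact value for the uniform prior remains open, as does the maximin budget at moderate correlation.

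**Reproducibility statement.** The paper contains no experiments. All decimal values are evaluations of closed forms given in Appendix A.

## Appendix A. Proofs for Section 3

Two arguments carry the results.

- *Collisions* (A.1–A.2) give the lower bounds. The two largest errors must often share a cell of a grid.
- *Rounding* (A.3) gives the upper bounds. We replace each cell of a smooth law by a copy of a nearly optimal two-candidate error.

**Conventions.** $F$ denotes a continuous distribution function. The joint density of $(U_{[2]},U_{[1]})$ at $u<u'$ is $w(u)$, and $w$ is nondecreasing. A $\delta$-*grid* consists of the half-open cells between the points $x_j=(j+\tau)\delta$, $j\in\mathbb Z$, for some offset $\tau\in[0,1)$. We write $p$ for the probability that $\varepsilon_{[1]}$ and $\varepsilon_{[2]}$ share a cell.

The function $k$ is even, vanishes for $|t|\ge D$, and has integral $\mathbb E\Delta^2=2v$. Taking $\nu$ uniform gives $\gamma(\delta)\le2v/\delta$. Hence $v_\star\le v$.

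### A.1 Reduction to two candidates

**Lemma A.1.**

(i) We have $g_N\ge\mathbb E\,k(\varepsilon_{[1]}-\varepsilon_{[2]})$, which is (1).

(ii) For every $\delta$-grid, $g_N\ge\gamma(\delta)\,p$.

(iii) Replacing $\varepsilon$ by $c\varepsilon$ with $c\ge1$ does not increase $g_N$.

*Proof.* (i) Consider two candidates with rewards $R,R'$, where the first has the larger error by $t\ge0$. Apart from ties, their winner has reward $R+(R'-R)\mathbf 1\{R'-R>t\}$. By symmetry of $\Delta$, its mean is $\mu+k(t)$.

Apply this, conditionally on all errors, to the candidates with the two largest errors. Any other candidate that beats their winner has a smaller error and a larger score. It therefore has a larger reward.

(ii) Condition on $\varepsilon_{[3]}$, taken as $-\infty$ if $N=2$. The top two errors are then the order statistics of two independent draws from the error law conditioned to exceed $\varepsilon_{[3]}$. Condition further on both draws lying in a given cell. They remain independent, with a common atomless law on an interval of length $\delta$. The conditional mean of $k$ is thus at least $\gamma(\delta)$. Now use (i) and $k\ge0$.

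(iii) Let $c>1$. Suppose $i$ wins before scaling and $j$ wins afterward. Adding the two winning inequalities gives $\varepsilon_j\ge\varepsilon_i$. The first inequality then gives $R_i-R_j\ge\varepsilon_j-\varepsilon_i\ge0$. $\square$

### A.2 Collision inequalities

**Lemma A.2.** Let $\varepsilon$ have distribution function $F$, and let $\delta>0$.

(i) Some $\delta$-grid has
$$p\ge\frac{c_N}{2}\,\frac{\delta}{M_N+\delta}.$$

(ii) Let $L$ be continuous and concave on $[0,1]$, with $L(0)=L(1)=0$ and $L\le L^*$. Some $\delta$-grid has

$$\int_0^1\sqrt{wL}\;\le\;\sqrt{2p}\,\bigg[\Big(\frac1\delta\int_{\mathbb R}L(F(x))\,dx\Big)^{1/2}+4\sqrt{L^*}\bigg].$$

*Proof.* Put $u_j=F(x_j)$. A cell with quantile endpoints $a<b$ contributes

$$A=\int_a^bw(u)(b-u)\,du=b^N-a^N-Na^{N-1}(b-a)$$

to $p$. Cells with $a=b$ contribute nothing and are omitted. For any given $L\ge0$, averaging over $\tau$ shows that some offset satisfies

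$$\sum_jL(u_j)\le\frac1\delta\int L(F(x))\,dx.\tag{9}$$

(i) Take $L_0(u)=Nu^{N-1}(1-u)$. Since $L_0(F(x))=\Pr(\varepsilon_{[2]}\le x<\varepsilon_{[1]})$, we have $\int L_0(F)=M_N$. Also $\big(\int_0^1\sqrt{wL_0}\big)^2=c_N$.

Fix a cell and let $H=\int_a^bw=N(b^{N-1}-a^{N-1})$. We need three estimates.

First, because $w$ is nondecreasing,
$$A=\int_a^b\Big(\int_a^uw\Big)du\ge\int_a^b\Big(\int_a^uw\Big)\frac{w(u)}{w(b)}\,du=\frac{H^2}{2w(b)}.$$

Second, $N(b-a)\ge(b^N-a^N)/b^{N-1}$ gives
$$A\le(b^N-a^N)\,\frac{H}{Nb^{N-1}}.$$

Third, $(N-1)L_0(u)/w(u)=u(1-u)\le b(1-b)+b(b-u)$ gives
$$\int_a^bL_0\le\frac{b(1-b)H+bA}{N-1}.$$

Cauchy–Schwarz and these estimates yield

$$\Big(\int_a^b\sqrt{wL_0}\Big)^2\le\frac{H^2}{N-1}\Big(b(1-b)+\frac{bA}{H}\Big)\le2A\big(L_0(b)+b^N-a^N\big).$$

Take square roots, sum over cells, and apply Cauchy–Schwarz again. The terms $b^N-a^N$ sum to one. With (9), we obtain $c_N\le2p(M_N/\delta+1)$.

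(ii) Use the coordinate $y(u)=\int_0^u\sqrt w$, a constant multiple of $u^{N/2}$. For a cell, let $h=y(b)-y(a)$. If $a<u<u'<b$, then $\sqrt{w(u)/w(u')}\ge y(u)/y(b)$. Changing variables in $A=\iint_{a<u<u'<b}w(u)\,du\,du'$ gives

$$A\ge\int_{y(a)}^{y(b)}\frac{y\,(y(b)-y)}{y(b)}\,dy=\frac{h^2}{2}\Big(1-\frac{2h}{3y(b)}\Big)\ge\frac{h^2}6.$$

Since $\sqrt x\ge x$ on $[0,1]$, it follows that
$$h\le\sqrt{2A}+\frac{2h^2}{3y(b)}.$$

To bound $\sum h^2/y(b)$, split the cells at $y(b)=\eta$. Those with $y(b)\le\eta$ contribute at most their total length, which is at most $\eta$. The others contribute at most $6p/\eta$. Choosing $\eta=\sqrt{6p}$ bounds the sum by $2\sqrt{6p}$.

Let $\bar L$ denote the maximum of $L$ on a cell. Set aside one cell containing a maximizer of $L$. On every other cell, $\bar L$ is attained at the endpoint facing that cell, and no grid index is used twice. Thus $\sum\bar L\le\sum_jL(u_j)+L^*$. Consequently,

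$$\int_0^1\sqrt{wL}\le\sum h\sqrt{\bar L}\le\sqrt{2p}\,\Big(\sum_jL(u_j)+L^*\Big)^{1/2}+\frac43\sqrt{6pL^*}.$$

Apply (9) and $1+4/\sqrt3<4$. $\square$

### A.3 The rounding construction

Let $q\in C^1(0,1)$ have $q'>0$. Let $X=q(U)$ have density $f$ and distribution function $F$. Put

$$J_3(q)=N(N-1)(N-2)\int_0^1\frac{u^{N-3}}{q'(u)^2}\,du,$$

with $J_3=0$ when $N=2$. For all $h>0$ and every $h$-grid,

$$\begin{aligned}
\Pr(X_{[1]},X_{[2]}\text{ share a cell})&\le hJ(q)/2,\\
\Pr(X_{[1]}-X_{[2]}\le h)&\le hJ(q),\\
\Pr(X_{[1]}-X_{[3]}\le h)&\le h^2J_3(q)/2.
\end{aligned}\tag{10}$$

To see this, let $\phi=f\sqrt{w(F)}$, so that $\int\phi^2=J(q)$. The joint density of the top two draws at $x<y$ is $w(F(x))f(x)f(y)\le\phi(x)\phi(y)$. Cauchy–Schwarz on each cell gives the first bound. The inequality $\int\phi(x)\phi(x+t)\,dx\le\int\phi^2$ gives the second.

For the third, let $N\ge3$ and $\psi=f\cdot[N(N-1)(N-2)F^{N-3}]^{1/3}$. The joint density of the top three draws at $x<x+s<x+t$ is at most $\psi(x)\psi(x+s)\psi(x+t)$. By Hölder's inequality, its integral in $x$ is at most $\int\psi^3=J_3(q)$. Integrate over $0<s<t<h$.

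**Lemma A.3.** Let $\nu$ be atomless on $[0,\delta)$, let $\ell=\delta+D$, and let $\alpha\in[0,1)$. With $\xi\sim\nu$ independent of $U$, define

$$\varepsilon=\begin{cases}\ell\lfloor X/\ell\rfloor+\xi,&U>\alpha,\\ X,&U\le\alpha.\end{cases}$$

Then $\varepsilon$ is atomless, $|\varepsilon-X|\le\ell\,\mathbf 1\{U>\alpha\}$, and

$$g_N\le\tfrac12\ell\,\mathcal E(\nu)\,J(q)+\tfrac92D\ell^2J_3(q)+D\Pr(U_{[2]}\le\alpha).\tag{11}$$

*Proof.* The first two claims are immediate. Label the candidates so that $X_1>X_2>\cdots$, with $X_3=-\infty$ if $N=2$. If $X_1-X_3>3\ell$, candidate 1 beats every candidate other than possibly candidate 2. The computation in Lemma A.1(i) therefore gives

$$g_N\le\mathbb E\,k(\varepsilon_1-\varepsilon_2)+D\Pr(X_1-X_3\le3\ell).$$

Suppose $U_{[2]}>\alpha$. If $X_1$ and $X_2$ lie in different cells $[j\ell,(j+1)\ell)$, then $\varepsilon_1-\varepsilon_2>D$ and $k$ vanishes. Otherwise $\varepsilon_1-\varepsilon_2=\xi_1-\xi_2$, and $k$ has conditional mean $\mathcal E(\nu)$. When $U_{[2]}\le\alpha$, use $k\le D$. Now apply (10). $\square$

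By (3), $\tfrac12(\delta+D)\gamma(\delta)\le(1+D/\delta)v_\star$. So for each $\eta>0$ we can choose $\delta$ and $\nu$, depending only on $\eta$ and the prior, such that

$$\tfrac12\ell\,\mathcal E(\nu)\le v_\star+\eta.\tag{12}$$

### A.4 Proof of Theorem 3.1

We have $c_N=\frac\pi4(N-1)\Gamma(N-\frac12)^2/\Gamma(N)^2$. Hence $c_{N+1}/c_N=(N-\frac12)^2/(N(N-1))>1$, and $c_N\to\pi/4$.

**(i)** Two points in one cell of a $\delta$-grid are less than $\delta$ apart. Condition on $\Delta$ in (1) and apply Lemma A.2(i) with $\delta=|\Delta|$. This gives

$$g_N\ge\frac{c_N}4\,\mathbb E\frac{\Delta^2}{M_N+|\Delta|}\ge\frac{c_N}2\,\frac v{M_N+D}.$$

Each $S_{[i]}-\varepsilon_{[i]}$ lies in $[r_{\min},r_{\max}]$. The two margins therefore differ by at most $D$, which gives the second inequality in (4).

**(ii)** Lemmas A.1(ii) and A.2(i) show that $M_N\le m$ implies
$$g_N\ge\frac{c_N\,\delta\gamma(\delta)}{2(m+\delta)}.$$
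Let $m\to\infty$ and take the supremum over $\delta$. The lower limit in (5) is at least $c_Nv_\star$.

For the upper limit, take $q(u)=s\arcsin(2u-1)$, so that $q'=s/\sqrt{u(1-u)}$. Write $b=\mathrm B(N-\frac12,\frac32)$. The expected margin of $X$ is $\int L_0q'=sNb$, and $J(q)=N(N-1)b/s$. Their product is $c_N$. Also $J_3(q)=O(s^{-2})$ for fixed $N$.

Apply Lemma A.3 with $\alpha=0$ and $sNb=m-2\ell$. The resulting error has $M_N\le m$ and

$$g_N\le\tfrac12\ell\,\mathcal E(\nu)\,\frac{c_N}{m-2\ell}+O(m^{-2}).$$

Now (12) proves (5). $\square$

The last display holds for every $\delta$ and $\nu$. Comparing it with the lower limit also proves

$$\tfrac12\delta\gamma(\delta)\le v_\star\le\tfrac12(\delta+D)\gamma(\delta)\qquad(\delta>0).\tag{13}$$

### A.5 The budget constant

Let $\mathcal L$ be the set of absolutely continuous $L\ge0$ on $[0,1]$ with $L(0)=L(1)=0$ and $\|L'\|_2\le1$. Put $I(L)=\int_0^1\sqrt{wL}$.

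**Lemma A.4 (Duality).** If $F$ has variance $\sigma^2$, then $\int L(F(x))\,dx\le\sigma$ for every $L\in\mathcal L$. Moreover,
$$\kappa_N=\max_{L\in\mathcal L}I(L)^2.$$
The maximum is attained by a concave $L$, and the infimum in (6) is attained.

*Proof.* Center $F$ and let $q$ be its quantile function. Since $\int L'=0$,
$$L(F(x))=-\int_0^1L'(u)\big(\mathbf 1\{q(u)>x\}-\mathbf 1\{x<0\}\big)\,du.$$
By Fubini's theorem, $\int L(F)=-\int L'q\le\sigma$.

For $q$ as in (6), Cauchy–Schwarz now gives
$$I(L)^2\le J(q)\int Lq'\le J(q)\operatorname{sd}(q(U)).$$
Thus $\sup I^2\le\kappa_N$.

The set $\mathcal L$ is compact in the uniform norm, by the Arzelà–Ascoli theorem and weak lower semicontinuity of $\|L'\|_2$. The functional $I$ is continuous in that norm, so a maximizer exists.

Replace the maximizer by its least concave majorant. This does not decrease $I$. It does not increase $\|L'\|_2$ either, since it replaces $L'$ by its average on each interval where the two functions differ. We may therefore assume $L$ is concave, and hence positive on $(0,1)$. By homogeneity, $\|L'\|_2=1$.

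Vary $I(L)^2/\|L'\|_2$ by smooth functions compactly supported in $(0,1)$. Stationarity gives
$$-L''=\frac{\sqrt{w/L}}{I(L)}.$$
Hence $q=-L'$ is $C^1$ with $q'>0$. It has mean zero, variance one, and $J(q)=I(L)^2$. This proves equality and attainment. $\square$

**A lower bound.** Take $L=u(1-u^r)$ with $r=(N+1)/2$. Then $\|L'\|_2=r/\sqrt{2r+1}$ and $I(L)=\frac2{3r}\sqrt{N(N-1)}$. After normalizing $L$, we obtain

$$\kappa_N\ge\frac{32}9\,\frac{N(N-1)\sqrt{N+2}}{(N+1)^3}.\tag{14}$$

**Two upper bounds.** For $0<a<N$, let $q$ be the distribution function of $Y\sim\mathrm{Beta}(a,\frac12)$, and write $B_a=\mathrm B(a,\frac12)$. Then $J(q)=N(N-1)B_a\mathrm B(N-a,\frac32)$.

With $Y'$ an independent copy of $Y$, we have $\mathbb Eq(U)=1-\mathbb EY$ and $\mathbb Eq(U)^2=1-\mathbb E\max(Y,Y')$. Therefore
$$\operatorname{Var}q(U)=\mathbb EY(1-\mathbb EY)-2\operatorname{Cov}(Y,q(Y)).$$
Here $\mathbb EY=2a/(2a+1)$. The identity $(u(1-u)q')'=-(a+\frac12)(u-\mathbb EY)q'$ and integration by parts give
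$$\operatorname{Cov}(Y,q(Y))=\frac{1}{a+\frac12}\int_0^1u(1-u)q'(u)^2\,du=\frac1{a(2a+1)B_a^2}.$$
Substitution into (6) yields

$$\kappa_N\le N(N-1)\,\mathrm B\big(N-a,\tfrac32\big)\sqrt{\frac{2aB_a^2}{(2a+1)^2}-\frac2{a(2a+1)}}.\tag{15}$$

Next take $q=u^a$. It has $J(q)=N(N-1)/(a(N-a))$ and standard deviation $a/((a+1)\sqrt{2a+1})$. With $a=3(N-1)/5$,

$$\kappa_N\le\frac{25\sqrt5\,N(N-1)}{(2N+3)(3N+2)\sqrt{6N-1}}.\tag{16}$$

### A.6 Proof of Theorem 3.2

**(i)** The sequence $M_N/N=\int F^{N-1}(1-F)\,dx$ is nonincreasing. Writing $u=F(x)$ and $u'=F(x')$, and summing a geometric series,

$$\sum_{N\ge2}\Big(\frac{M_N}N\Big)^2=\iint\frac{uu'(1-u)(1-u')}{1-uu'}\,dx\,dx'\le\iint\big(\min(u,u')-uu'\big)\,dx\,dx'=\sigma^2.\tag{17}$$

The inequality uses $u'(1-u)\le1-uu'$ for $u\le u'$. The final equality is Hoeffding's covariance identity. Monotonicity now gives $M_N\le\sigma N/\sqrt{N-1}\le\sigma\sqrt{2N}$. Insert this into (4).

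**(iii)** After multiplication by $\sqrt N$, the right side of (14) increases from a value above $0.7$ to $32/9>3.55$. The right side of (16) is at most $4/\sqrt N$. Taking $a=2N/5$ in (15) gives

$$\limsup_{N\to\infty}\sqrt N\kappa_N\le\frac{\frac{\sqrt\pi}2\sqrt{\pi/2-1}}{(2/5)(3/5)^{3/2}}<3.61.$$

**(ii), lower bound.** Put $z=\sigma\sqrt N$. Let $L$ be the concave maximizer from Lemma A.4, and set $L_T=\min(L,T/\sqrt N)$ for $T>0$.

Cauchy–Schwarz gives $L(u)\le\sqrt{1-u}$. Hence $L_T=L$ wherever $t=N(1-u)\le T^2$. Also $\sqrt{w(u)}\le Ne^{1-t/2}$. Therefore

$$I(L)-I(L_T)\le eN^{-1/4}\int_{T^2}^\infty t^{1/4}e^{-t/2}\,dt.$$

By (iii), $I(L_T)\ge(1-\eta_T)\sqrt{\kappa_N}$, where $\eta_T$ does not depend on $N$ and tends to zero as $T\to\infty$.

Lemma A.4 gives $\int L_T(F)\le\sigma$. Apply Lemma A.2(ii) to $L_T$, and then Lemma A.1(ii). For every error of variance $\sigma^2$, every $\delta>0$ and all large $T$,

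$$g_N\ge\frac{\delta\gamma(\delta)}2\cdot\frac{\kappa_N}\sigma\cdot\frac{(1-\eta_T)^2}{\big(1+4\sqrt{T\delta/z}\big)^2}.$$

Let $z\to\infty$, then let $T\to\infty$, and finally take the supremum over $\delta$.

**(ii), upper bound.** Fix $\eta\in(0,1)$ and choose $\delta,\nu$ as in (12). Let $q$ attain (6) with variance one. To control triple near ties, modify it to

$$\tilde q(u)=q(u)+\eta\sqrt N\,u^{N/3}.$$

The added term has $L^2$ norm at most $2\eta$ and derivative $\frac13\eta N^{3/2}u^{N/3-1}$. It follows that

$$\operatorname{sd}(\tilde q(U))\le1+2\eta,\qquad J(\tilde q)\le\kappa_N,\qquad J_3(\tilde q)\le\frac{27}{\eta^2N}.$$

Apply Lemma A.3 to $X=\sigma\tilde q(U)/(1+3\eta)$, with $\alpha=\max(0,1-z/N)$. Then $\|\varepsilon-X\|_2\le\ell\sqrt{z/N}=\ell\sigma/\sqrt z$. So $\operatorname{sd}(\varepsilon)\le\sigma$ once $z$ is large, regardless of $N$. Moreover,
$$\Pr(U_{[2]}\le\alpha)=\alpha^N+N\alpha^{N-1}(1-\alpha)\le(1+z)e^{-z/2}.$$
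Thus (11) gives

$$g_N\le(v_\star+\eta)(1+3\eta)\frac{\kappa_N}\sigma+\frac C{z^2}+D(1+z)e^{-z/2},$$

where $C$ depends only on $\eta$ and the prior. The last two terms are $o(\kappa_N/\sigma)$, because $\kappa_N/\sigma\ge0.7/z$.

By Lemma A.1(iii), scaling the error up to variance exactly $\sigma^2$ preserves the bound. Let $\eta\downarrow0$. Comparing (4) and (5) shows $v_\star\ge v/2>0$, so the two bounds give the relative estimate (7). $\square$

**Restriction to a tail class.** The three classes of Gui et al. consist of positive densities with locally absolutely continuous logarithm for which $-(\log f)'(x)$ tends to infinity, to a positive constant, or to zero.

Given an error of variance $\sigma^2$, condition it on a large bounded interval. Add a small independent Gaussian, Laplace, or Student-$t_3$ variable, and rescale to variance $\sigma^2$. The result belongs to the first, second, or third class, respectively, because its log-density slope is an average of the added variable's slopes over a bounded window.

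These errors can be coupled to converge in probability to the original one. Since ties have probability zero and $R$ is bounded, their gains converge for each fixed $N$. Each class therefore has the same floor $\Phi_N(\sigma)$.

### A.7 Proof of Proposition 3.3

**A Fourier lower bound.** Let $h\le k$ be even and bounded, vanish outside $[-D,D]$, and have at most countably many discontinuities. Suppose that $\hat h(\omega)=\int h(t)e^{i\omega t}\,dt\ge0$ for all $\omega$. We claim that

$$v_\star\ge\hat h(0)/2.\tag{18}$$

The periodization of $h$ with period $\ell=\delta+D$ agrees with $h$ on $(-\delta,\delta)$. Its Fourier coefficients $\hat h(2\pi j/\ell)/\ell$ are nonnegative. Each of its Fejér means, evaluated at $x-y$, therefore has $\nu\otimes\nu$-integral at least $\hat h(0)/\ell$.

The Fejér means converge boundedly at continuity points, and $x-y$ is atomless under $\nu\otimes\nu$. Hence $\gamma(\delta)\ge\hat h(0)/(\delta+D)$. Letting $\delta\to\infty$ proves (18).

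The function $h(t)=\frac12\mathbb E(|\Delta|-|t|)_+$ is a mixture of triangular functions, each with nonnegative Fourier transform. It lies below $k$ and has integral $v$. So $v_\star\ge v/2$. The bound $v_\star\le v$ was noted in the conventions.

**A lattice upper bound.** Suppose $k$ is continuous at the nonzero multiples of $s>0$. Let $\nu$ be uniform on $\bigcup_{j=0}^{n-1}[js,js+\eta)$, with $\delta=ns$. Letting $\eta\downarrow0$ gives $\gamma(ns)\le n^{-1}\sum_{j\in\mathbb Z}k(js)$. Letting $n\to\infty$ in (13) then gives

$$v_\star\le\frac s2\sum_{j\in\mathbb Z}k(js).\tag{19}$$

**(a)** If the two reward values are $d$ apart, then $k(t)=(v/d)\mathbf 1\{|t|<d\}$. Let $s\downarrow d$ in (19) to get $v_\star\le v/2$.

**(b)** The ratio $v_\star/v$ is invariant under affine changes of $R$, so take $R$ uniform on $[0,1]$. Then $v=1/12$, and $6k(t)=1-3t^2+2t^3$ for $0\le t\le1$. On that interval,
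$$6k(t)-\big(1-\tfrac98t\big)=2t\big(t-\tfrac34\big)^2\ge0.$$
So (18) applies to $h=\frac16(1-\frac98|t|)_+$ and gives $v_\star\ge\frac89v$. Taking $s=8/9$ in (19) gives $v_\star\le\frac{6232}{6561}v<0.95v$.

**(c)** Let $\varphi(\omega)=\mathbb Ee^{i\omega R}$. For $\omega>0$,
$$\hat k(\omega)=\frac{\mathbb E[\Delta\sin\omega\Delta]}{\omega}=-\frac{(|\varphi|^2)'(\omega)}{\omega}.$$
If $|\varphi|$ is nonincreasing, take $h=k$ in (18) to get $v_\star=v$.

Otherwise $\hat k(\omega)<0$ for some $\omega>0$. Let $\nu$ have density $(1+\cos\omega x)/\delta$ on $[0,\delta)$, and let $\delta\to\infty$ through multiples of $2\pi/\omega$. Then $\delta\,\mathcal E(\nu)\to\hat k(0)+\frac12\hat k(\omega)<2v$. By (13), $v_\star<v$.

For the density $2(1-r)$, direct integration gives $|\varphi|^2=4(2-2\cos\omega-2\omega\sin\omega+\omega^2)/\omega^4$. Its derivative is
$$-\frac{16}{\omega^5}\Big(\omega\cos\frac\omega2-2\sin\frac\omega2\Big)^2\le0.\qquad\square$$

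### A.8 Proof of Theorem 3.4

**(i)** We show that $\sup_{N\ne6}\kappa_N<\kappa_6$. The only close comparison is with $N=7$. Equation (14), and equation (15) with $a=5/2$, give

$$\kappa_6\ge\frac{640\sqrt2}{1029}=0.879588\ldots,\qquad \kappa_7\le\frac{147\pi}{128}\sqrt{\frac{5\pi^2}{256}-\frac2{15}}=0.879566\ldots.$$

For the other $N\le10$, the values of $a$ in Table 1 give $\kappa_N<0.876$.

For real $N\ge11$, the logarithmic derivative of the right side of (16) is
$$\frac{2/3}{N(N+2/3)}+\frac{5/2}{(N-1)(N+3/2)}-\frac1{2N-1/3}\le\frac{19}{6N^2}-\frac1{2N}<0.$$
That bound therefore decreases from its value $22/(7\sqrt{13})<0.872$ at $N=11$.

As $\sigma\to\infty$, (7) holds uniformly in $N\ge2$. The strict gap thus transfers to $\Phi_N(\sigma)$. Finally, $\Phi_1=0$.

**(ii)** Fix $\eta>0$ and choose $\delta,\nu$ as in (12). Take $q(u)=-s\log(1-u)$ with $s=\sigma-\ell$. For every $N\ge2$, we have $J(q)=1/s$ and $J_3(q)\le2/s^2$.

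Lemma A.3 with $\alpha=0$ produces a single error, with standard deviation at most $\sigma$, such that
$$\sup_Ng_N\le\frac{v_\star+\eta}{s}+\frac{9D\ell^2}{s^2}.$$
Rescale it using Lemma A.1(iii). Since $\eta$ is arbitrary, $\limsup_{\sigma\to\infty}\sigma\Phi_{\rm or}(\sigma)\le v_\star$. By (7), $\sigma\Phi_6(\sigma)\to\kappa_6v_\star$. $\square$

### A.9 Proof of Theorem 3.5

**(i)** By (4),
$$\frac1{Ng_N}\le\frac{32}{\pi^2v}\Big(\frac{M_N}N+\frac DN\Big).$$
Minkowski's inequality, (17) and $\sum_{N\ge2}N^{-2}<1$ give (8).

The sequence $(M_N/N)^2$ is nonincreasing and summable, so it is $o(1/N)$. Hence $M_N=o(\sqrt N)$, and (4) gives $\sqrt Ng_N\to\infty$.

**(ii)** Necessity follows from (8). For sufficiency, put $b_n=1/(na_{2n})$, so that $\sum b_n^2<\infty$. Define

$$q(u)=4D^2\sum_{n\ge1}b_nu^n,\qquad\varepsilon=q(U).$$

Hilbert's inequality, $\sum_{m,n}b_mb_n/(m+n+1)\le\pi\sum_nb_n^2$, shows that $\varepsilon$ has finite variance.

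If $\varepsilon_{[1]}-\varepsilon_{[2]}>D$, the candidate with the largest error wins, and its reward has conditional mean $\mu$. By (10),
$$g_N\le D\Pr(\varepsilon_{[1]}-\varepsilon_{[2]}\le D)\le D^2J(q).$$

Let $r=\lceil N/2\rceil$ and $j=\lfloor N/2\rfloor$. Since $a_{2n}\le a_N$ for $n\ge r$,
$$q'(u)\ge\frac{4D^2}{a_N}\,\frac{u^{r-1}}{1-u}.$$
Therefore

$$g_N\le\frac{a_N}4\,N(N-1)\int_0^1u^{j-1}(1-u)\,du=a_N\,\frac{N(N-1)}{4j(j+1)}\le a_N.\qquad\square$$
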